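# When Stationarity Removes the Logarithm: A Classification for Geometric Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the graph of a sparse Markov field on $p$ vertices takes order $\log p$ samples. Soloveychik and Tarokh proposed that spatial stationarity should remove this dependence on $p$ when the vertices are scattered at random in the plane. We determine exactly when it does. The graph is produced by an unknown translation-invariant local rule, with bounded degree and edge density, taken from an arbitrary given family. The distance between two rules is the rate at which their edges disagree. For Gaussian fields of any condition number and Ising models at any temperature, a number of samples independent of $p$ suffices for exact recovery if and only if the family is a doubling metric space. If the sample size may depend on the true rule, the criterion is that the family be a countable union of doubling spaces. The error can tend to zero at a fixed sample size if and only if the family is countable. All semialgebraic rules together satisfy the second criterion, so one estimator handles them without knowing their formula or parameters. Rules that are only smooth still need order $\log p$ samples.

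## I. Introduction

### A. Learning Markov Random Fields

Model selection asks for the conditional independence graph of a Markov field on $p$ vertices, given $n$ independent samples. For graphs of bounded degree, order $\log p$ samples are necessary and sufficient, both for Ising models [2] and for Gaussian fields [3], [4]. Many networks, however, are observed only a few times, whatever their size.

On a lattice, translation invariance resolves this difficulty. Ji and Seymour [5] and Csiszár and Talata [6] showed that one large sample identifies the neighborhood structure, and the latter result allows phase transitions. A lattice has only countably many finite neighborhoods, and each local configuration of sites repeats exactly. Both properties fail for randomly placed vertices.

Soloveychik and Tarokh [1] asked whether stationarity has the same effect on random points. They proposed a definition of stationarity and an algorithm that pools samples over nearly congruent subgraphs, and argued that a bounded $n$ suffices. In [8] they studied the recovery of regions from boundedly many samples.

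The closest general result we know is due to Dagan, Daskalakis, Dikkala and Kandiros [7]. They estimate an Ising interaction matrix from any number of samples, with an error governed by the global metric entropy of the model class. When their bound is used for exact recovery, it asks for order $\log p$ samples even if only a connection radius is unknown.

### B. Our Contribution

We answer the question of [1] for every family of sparse local connection rules. The answer depends only on a natural metric on the family, and it is the same for Gaussian and Ising observations.

| Goal | Uniformly over the family | For each rule, with one estimator |
|---|---|---|
| Error tends to $0$ as $p\to\infty$, with $n$ fixed | finite | countable |
| Error tends to $0$ as $n\to\infty$, uniformly in $p$ | doubling | countable union of doubling sets |

Each entry is necessary and sufficient (Theorems 1 and 2). The second row is a zero–one law. If the condition holds, the error is exponentially small in $n$. If it fails, the error has upper limit one for every fixed $n$. Theorem 3 shows that the family of all semialgebraic rules is a countable union of doubling sets.

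Our notion of stationarity differs from that of [1]. A change is needed, because Proposition 1 shows that on uniform random points the original notion admits only the empty graph.

The main step is the converse. Fano's inequality bounds the chance of identifying the rule, but many rules may produce the same graph, so the graph could be recoverable while the rule is not. We show that when many rules produce the true graph, resampling among rules that agree outside a region creates a nearby competing graph in most regions.

Several ingredients have precedents. Local entropy bounds go back to Le Cam [9], and the doubling dimension is used in classification in [10], [11]. Countable decompositions of a class appear in [12], and identification within a countable set in [13]. Our score is a penalized pseudo-likelihood, as in [5], [6]. Its analysis combines Besag's coding method [14], Hölder's inequality over color classes [15], and regression estimates in the spirit of [4]. Theorem 3 is related to Friedman's analysis of smooth parametric classifiers [16], but assumes neither smoothness nor transversality.

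Sections II and III set up the model. Section IV states the classification and the lower bounds. Sections V and VI construct the estimator, Section VII proves and applies the classification, and Section VIII concludes. The longer proofs are in Appendices A–D.

## II. Stationary Graphical Models

### A. Graphical Models

We identify a graph $G$ with its edge set. We write $N_G(i)$ for the neighbors of $i$, $\mathbf E$ for the adjacency matrix, and $|G\triangle G'|$ for the number of edges on which two graphs differ. A random vector $\mathbf x$ is Markov on $G$ if each $x_i$ is independent of the remaining variables given those in $N_G(i)$.

### B. Motivation

Stationarity can be imposed on marginal distributions or on interactions. Definition 3 of [1] uses marginals. It requires that, for any two vertex sets of equal size, the Hellinger distance between their marginals be at most $\gamma$ times their distance up to rigid motion. For two pairs of points, the latter distance is half the difference of their lengths. This requirement is too strong.

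**Proposition 1.** *Fix $\eta,\beta,\gamma,\theta>0$ and $d$ with $d\theta<1/2$. Place $p$ independent uniform points in a square of area $p/\eta$. With probability tending to one, the following holds for every graph with degrees at most $d$ and edge lengths at most $\beta$. If the Gaussian field with precision matrix $\mathbf I+\theta\mathbf E$ satisfies the requirement above, then the graph has no edges.*

*Proof.* See Appendix B. ∎

A conflict between isotropy and the Markov property is also known on metric graphs [17]. We therefore impose stationarity on the interactions: two pairs of points with the same surroundings are either both joined or both not joined.

### C. Geometric Graphs and Stationarity

Fix a range $\beta>0$ and a locally finite planar set $Y$. Let $y,y'\in Y$ be distinct, with $\|y-y'\|\le\beta$ and midpoint $m$. The *pattern* of this pair consists of the pair and all other points of $Y$ within distance $\beta$ of $m$, translated by $-m$.

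**Definition 1.** A *rule* is a Borel set $h$ of patterns. The graph $G_h=G_h(Y)$ joins the pairs whose patterns belong to $h$.

These are finite-range factor graphs in the sense of [18]. Rotation invariance is allowed but not required.

## III. Gaussian and Ising Stationary Graphical Models

### A. Setting

Given $Y$ and $h$, we observe $n$ independent samples from one of two models:

- a centered Gaussian field with a positive definite precision matrix $\mathbf J$ whose off-diagonal support is $G_h$;
- an Ising model on $\{\pm1\}^Y$ with weights $\exp\big(\sum_{\{i,j\}\in G_h}J_{ij}x_ix_j\big)$.

The locations $Y$ are observed. The couplings are unknown and need not be stationary.

### B. Technical Assumptions

**[A1] Vertex Distribution.** The set $Y$ is a Poisson process of intensity $\eta$ on a square torus of integer side $s\ge k:=2\lceil2\beta\rceil+1$. The size parameter is $p=\eta s^2$. Consecutive values of $p$ differ by a factor of at most four.

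**[A2] Sparsity.** Divide the torus into unit cells, and say that an edge lies in a region if its midpoint does. Almost surely, $G_h$ has degrees at most $d$ and at most $b$ edges in each cell. All rules below are assumed to satisfy this. The bound $b$ is not imposed in [1], and Remark 1 explains why we need it.

**[A3] Couplings.** In the Gaussian case, $|J_{ij}|\ge\theta\sqrt{J_{ii}J_{jj}}$ on every edge, where $0<d\theta<1/2$. In the Ising case, $0<\theta\le|J_{ij}|\le\bar\theta$ on every edge.

Since $\theta$ is only a lower bound, no correlation decay or spectral bound is assumed. The *homogeneous model* has $\mathbf J=\mathbf I+\theta\mathbf E$ in the Gaussian case and all couplings equal to $\theta$ in the Ising case. Our lower bounds hold already for this model.

The positive constants $c,C,n_0$ depend only on $\eta,\beta,d,b,\theta,\bar\theta$. Subscripts indicate any further dependence.

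### C. The Distance Between Rules

Define
$$\rho(h,g)=\frac1p\,\mathbb E\,|G_h\triangle G_g|\le d.$$
By the Mecke formula [19], $\rho(h,g)=\mu(h\triangle g)$ for a finite Borel measure $\mu$ on patterns that does not depend on $p$. We identify rules at distance zero, so that $\rho$ is a separable metric.

**Definition 2.** An *$\varepsilon$-code* is a finite set of rules whose pairwise distances lie in $[\varepsilon,4\varepsilon]$. For a family $\mathfrak H$, let $2^D$ be the supremum of the sizes of its $\varepsilon$-codes over all $\varepsilon>0$. The family is *doubling*, of dimension $D$, if $D<\infty$.

A subset of diameter at most $4\varepsilon$ is covered by $2^D$ sets of diameter at most $2\varepsilon$, namely the balls about a maximal $\varepsilon$-separated subset. By iteration, an $r$-separated subset of diameter at most $r'$, where $r'\ge r$, has at most
$$(2r'/r)^D \tag{1}$$
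elements. So this is the usual doubling property [20]. It holds for subsets of Euclidean spaces and is preserved by closures, finite products and bi-Lipschitz maps.

We use the following construction repeatedly. The torus contains $\lfloor s/k\rfloor^2\ge p/(4\eta k^2)$ disjoint *tiles* of $k\times k$ cells. The *core* of a tile is the $\beta$-neighborhood of its central cell. The edges in the central cell depend only on the points in the core. The edges outside the tile almost surely depend only on the points outside the core.

**Lemma 1.** *The graphs $G_h$ and $G_g$ differ in a given cell with probability at least $\eta\rho(h,g)/(2b)$. Moreover, for $u>0$,*
$$\mathbb E\,e^{-u|G_h\triangle G_g|}\le\exp\left(-\frac{(1-e^{-u})\,p\rho(h,g)}{8bk^2}\right).$$

*Proof.* The number of disagreements in a cell has mean $\eta\rho(h,g)$ and is at most $2b$. For the second claim, count only the central cells that contain a disagreement. These events are independent. ∎

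## IV. Problem Formulation and Lower Bounds

An estimator maps $Y$ and the samples to a graph $\widehat G$, for each $n$ and $p$. It may use the family $\mathfrak H$ and the constants in [A1]–[A3]. Its error is
$$P_e(h;n,p)=\sup\,\mathbb P\big[\widehat G\ne G_h\big].$$
The probability is over $Y$ and the samples. The supremum is over couplings that satisfy [A3] and are measurable functions of $Y$. Put
$$e_h(n)=\limsup_{p\to\infty}P_e(h;n,p),\qquad e_{\mathfrak H}(n)=\limsup_{p\to\infty}\ \inf_{\widehat G}\ \sup_{h\in\mathfrak H}P_e(h;n,p).$$

**Theorem 1 (Uniform Classification).** *Let $\mathfrak H$ be any nonempty family of rules.*

1. *If $\mathfrak H$ is finite, then $e_{\mathfrak H}(n)=0$ for $n\ge n_0$.*
2. *If $\mathfrak H$ is infinite and doubling of dimension $D$, then*
$$ce^{-Cn}\le e_{\mathfrak H}(n)\le C_De^{-cn/(D+1)}.$$
*The upper bound holds for the minimax error at every $p$.*
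3. *If $\mathfrak H$ is not doubling, then $e_{\mathfrak H}(n)=1$ for every $n$.*

**Theorem 2 (Pointwise Classification).** *Let $\mathfrak H$ be any nonempty family of rules.*

1. *There is an estimator such that every $h\in\mathfrak H$ has $e_h(n)=0$ for some $n$, if and only if $\mathfrak H$ is countable. In that case $n=n_0$ works for all $h$, and $n=1$ works in the homogeneous Gaussian model.*
2. *There is an estimator such that every $h\in\mathfrak H$ has $e_h(n)<1$ for some $n$, if and only if $\mathfrak H$ is a countable union of doubling families. In that case one estimator achieves*
$$\sup_pP_e(h;n,p)\le C_he^{-c_hn}\qquad\text{for all }h\in\mathfrak H\text{ and all }n. \tag{2}$$
3. *For every estimator, all but countably many rules satisfy $e_h(n)\ge ce^{-Cn}$ for all $n$.*

The negative statements rest on two lower bounds.

**Proposition 2 (Strong Converse).** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $F$ is an $\varepsilon$-code, $n\ge1$, and*
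$$e^{C_\delta n}\le p\varepsilon\le\frac{\log|F|}{C_\delta n}, \tag{3}$$
*then every estimator has $\max_{h\in F}P_e(h;n,p)\ge1-\delta$.*

**Proposition 3 (Two Rules).** *If $1\le p\rho(h,g)\le4$, then every estimator has error at least $ce^{-Cn}$ at $h$ or at $g$.*

*Proof.* Both are proved in Appendix A. ∎

**Corollary 1.** *Fix an estimator, $n$, $\delta$ and a size $p_1$. The rules with $P_e(h;n,p)<1-\delta$ for all $p\ge p_1$ form a doubling family.*

*Proof.* Let $F$ be an $\varepsilon$-code in this family with $|F|\ge2$, so that $\varepsilon\le d$. Put $A=\max(e^{C_\delta n},dp_1)$ and choose $p$ with $A\le p\varepsilon\le4A$. Then $p\ge p_1$, so (3) must fail. Hence $\log|F|<4C_\delta nA$, whatever the value of $\varepsilon$. ∎

## V. Approach

We build a finite list of graphs that probably contains the true one, and compare its members by a score. The score must reject a wrong graph more reliably the more edges it gets wrong.

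For a vertex $i$ and a set $A$ of other vertices, define $\Phi_i(A)$ as follows. In the Gaussian case, it is the logarithm of the residual sum of squares when $x_i$ is regressed on $\mathbf x_A$ over the $n$ samples, without an intercept. In the Ising case, it is the empirical conditional entropy of $x_i$ given $\mathbf x_A$. Set
$$\Psi(G)=\sum_i\Big(\Phi_i\big(N_G(i)\big)+\lambda|N_G(i)|\Big).$$

**Lemma 2.** *There is $\lambda>0$, depending only on $d,\theta,\bar\theta$, with the following property. Let $G,G'$ have degrees at most $d$, and let the samples come from a model on $G$ satisfying [A3]. Then for $n\ge n_0$,*
$$\mathbb P\big[\Psi(G')\le\Psi(G)\big]\le e^{-cn|G\triangle G'|}.$$
*In the homogeneous Gaussian model, this bound holds for all $n\ge1$ if $\Psi$ is replaced by the negative log-likelihood.*

*Proof.* See Appendix C. ∎

## VI. Algorithm

**Algorithm 1.** The input is $Y$, the samples, and a finite set $\mathcal C$ of rules chosen in advance.

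1. Construct $G_g(Y)$ for each $g\in\mathcal C$.
2. Compute the scores $\Psi(G_g)$.
3. Return a graph of smallest score.

**Proposition 4.** *For every rule $h$ and $n\ge n_0$, Algorithm 1 satisfies*
$$P_e(h;n,p)\le p\min_{g\in\mathcal C}\rho(h,g)+e^{-cn}\sum_{g\in\mathcal C\setminus\{h\}}e^{-cp\rho(h,g)}. \tag{4}$$

*Proof.* By Markov's inequality, the first term bounds the probability that $G_h$ is missing from the list. If it is present, an error requires some $g$ with $X_g:=|G_h\triangle G_g|\ge1$ and $\Psi(G_g)\le\Psi(G_h)$. Given $Y$, Lemma 2 bounds the probability of this event by
$$e^{-cnX_g}\mathbf 1_{\{X_g\ge1\}}\le e^{-cn/2}e^{-cX_g/2}.$$
Average over $Y$ using Lemma 1, sum over $g$, and decrease $c$. ∎

Suppose that $\mathfrak H$ is doubling of dimension $D$ and $0<\delta\le1$. Let $\mathcal C$ be a maximal $(\delta/p)$-separated subset of $\mathfrak H$. By (1), at most $(4m/\delta)^D$ of its members lie within $m/p$ of any rule $h$, whether or not $h\in\mathfrak H$. Therefore
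$$\sum_{g\in\mathcal C}e^{-cp\rho(h,g)}\le\Gamma_D\,\delta^{-D},\qquad \Gamma_D:=\sum_{m\ge1}(4m)^De^{-c(m-1)}. \tag{5}$$
For $h\in\mathfrak H$ and every $p$, this gives
$$P_e(h;n,p)\le\delta+\Gamma_D\,\delta^{-D}e^{-cn}. \tag{6}$$
The list has $O((p/\delta)^D)$ members. Once $\mathcal C$ is available, the algorithm thus uses polynomially many rule evaluations and arithmetic operations.

## VII. Model Selection

### A. Proof of the Classification

*Proof of Theorem 1.* For part 1, use (4) with $\mathcal C=\mathfrak H$.

For the upper bound in part 2, take $\delta=e^{-cn/(D+1)}$ in (6), and enlarge $C_D$ to cover $n<n_0$. For the lower bound, (1) shows that an infinite doubling family contains pairs at arbitrarily small positive distance. Proposition 3 then applies at arbitrarily large $p$.

For part 3, suppose that $e_{\mathfrak H}(n)<1$. For some $\delta$ and $p_1$, an estimator then has error below $1-\delta$ on all of $\mathfrak H$ for $p\ge p_1$. By Corollary 1, $\mathfrak H$ is doubling. ∎

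*Proof of Theorem 2.* We start with part 3, using the constants of Proposition 3. Fix $n$ and $p_1$, and consider the rules whose error is below $ce^{-Cn}$ for all $p\ge p_1$. No two of them are within distance $1/p_1$, so by separability they form a countable set. Taking the union over $n$ and $p_1$ proves part 3, and also necessity in part 1.

For sufficiency in part 1, enumerate $\mathfrak H$, which we may assume infinite. Let $r_j$ be the smallest distance among its first $j$ members. Choose $j=j(p)\to\infty$ so slowly that $je^{-cpr_j}\to0$, and let $\mathcal C$ consist of those members. Then (4) tends to zero for each $h$. The last statement of Lemma 2 gives the case $n=1$.

For necessity in part 2, note that $\mathfrak H$ is covered by the families of Corollary 1 as $n$, $p_1$ and rational $\delta$ vary.

For sufficiency, write $\mathfrak H=\bigcup_{j\ge1}\mathfrak H_j$, where $\mathfrak H_j$ has dimension $D_j$. Put $\delta_j=e^{-cn/(2D_j+2)}$ and let $\mathcal C_j$ be a maximal $(\delta_j/p)$-separated subset of $\mathfrak H_j$. Let $j(n)$ be the largest $j$ with $\sum_{i\le j}\Gamma_{D_i}\le e^{cn/4}$, so that $j(n)\to\infty$. Run Algorithm 1 on $\bigcup_{j\le j(n)}\mathcal C_j$. If $h\in\mathfrak H_j$, $j\le j(n)$ and $n\ge n_0$, then (4) and (5) give
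$$P_e(h;n,p)\le\delta_j+e^{-cn/4}.$$
The finitely many remaining $n$ are absorbed in $C_h$. This proves (2). ∎

### B. Semialgebraic Rules

A pattern with $l$ further points is described by a vector $(y-y',z_1-m,\dots,z_l-m)\in\mathbb R^{2l+2}$. Let $S_l(h)$ be the set of all such vectors, in every ordering, that $h$ accepts. Call $h$ *semialgebraic* if every $S_l(h)$ is semialgebraic and, for some $M$, $S_l(h)$ is empty for $l>M$.

Examples include disc, ellipse, nearest-neighbor, Gabriel and relative-neighborhood graphs and their Boolean combinations, with arbitrary real parameters. In each case one keeps only the edges of length at most $r$ whose patterns have at most $M$ further points. If $\beta\ge3r/2+\sqrt2$, then [A2] holds with $d=M+1$ and $b=\binom{M+2}2$.

**Lemma 3.** *Let $B\subset\mathbb R^N$ be a closed ball, with $N\ge2$. Under the distance $\operatorname{vol}(S\triangle S')$, the semialgebraic subsets of $B$, taken modulo null sets, form a countable union of sets that embed bi-Lipschitzly in Euclidean spaces.*

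*Proof.* See Appendix D. ∎

**Theorem 3.** *A single estimator achieves (2) for all semialgebraic rules satisfying [A2]. It needs no bound on $M$ or on the number, degrees or coefficients of the defining polynomials. In particular, it is consistent whenever $n\to\infty$, however slowly compared with $p$.*

*Proof.* The Mecke formula gives
$$\rho(h,g)=\sum_l\frac{\eta^{l+1}e^{-\eta\pi\beta^2}}{2\,l!}\operatorname{vol}\big(S_l(h)\triangle S_l(g)\big). \tag{7}$$
For fixed $M$, the rules therefore embed bi-Lipschitzly in a finite product of the spaces in Lemma 3. Taking the union over $M$, we obtain a countable union of doubling families, and Theorem 2 applies. ∎

The condition $n\to\infty$ cannot be removed. An unknown connection radius already gives an uncountable family, so no fixed $n$ is consistent for all radii.

### C. Smooth Rules

Take $\beta=2$. For a function $f:[0,1]\to[0,1]$, let $h_f$ join $y$ and $y'$ when their pattern has exactly one further point $z$ and
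$$\|y-y'\|^2\le f\big(\|z-m\|^2/4\big).$$
These rules are invariant under rigid motions. If two edges share a vertex or a cell, the endpoints of each belong to the pattern of the other, so [A2] holds with $d=2$ and $b=3$. By (7), $\rho(h_f,h_g)$ is a constant multiple of $\|f-g\|_{L^1}$.

**Corollary 2.** *Fix an integer $r\ge1$ and a target error in $(0,1)$. For the rules $h_f$ in which the first $r$ derivatives of $f$ are bounded by one, the minimax sample complexity is $\Theta(\log p)$.*

*Proof.* The upper bound holds for all graphs of bounded degree [2], [4].

For the lower bound, fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)$, such that $\varphi$ and its first $r$ derivatives are bounded by one. Greedy selection and Hoeffding's inequality give at least $e^{q/8}$ vectors $\omega\in\{0,1\}^q$ with pairwise Hamming distances in $[q/4,q]$. The functions
$$f_\omega(t)=q^{-r}\sum_{j=1}^q\omega_j\,\varphi(qt-j+1)$$
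define an $\varepsilon$-code with $\varepsilon\asymp q^{-r}$. For $q=\lceil p^{2/(2r+1)}\rceil$ we have $p\varepsilon\asymp\sqrt q$. Thus (3) holds for large $p$ whenever $n\le c_{r,\delta}\log p$. ∎

Analyticity does not restore a bounded sample size either. The functions $\frac12+\sum_{j\ge1}a_jt^j$ with $|a_j|\le4^{-j}$ form a compact convex subset of $L^1$. Each nonempty relatively open subset contains convex sets of every finite dimension, so by (1) it is not doubling. By Baire's theorem, the family is not a countable union of doubling sets. For every estimator, one of these rules therefore has $e_h(n)=1$ for all $n$.

**Remark 1.** Without the bound $b$, Theorem 2 is false. Call a set of points a *clump* if its diameter is at most $\beta/8$ and all other points are farther than $\beta/2$ from it. For $\omega\in\{0,1\}^{\mathbb N}$, let a rule place the lexicographic perfect matching on each clump of size $2l$ exactly when $\omega_l=1$. This family is uncountable and has degree one. Decide each bit by comparing scores on the $N_l$ clumps of that size, with $n=n_0$. By Lemma 2, the error is at most $\sum_l\mathbb E[e^{-clN_l}\mathbf 1_{\{N_l\ge1\}}]$, which tends to zero by dominated convergence.

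## VIII. Conclusions

Stationarity removes the factor $\log p$ precisely when the family of connection rules is doubling. For guarantees that may depend on the true rule, countable unions of such families are the exact limit, and they include all semialgebraic rules. The classification concerns boundedness in $p$. At a fixed target error, Corollary 1 and (6) place the sample size needed for all $p$ between order $\log D$ and order $D\log D$ for large $D$, and we do not determine it more precisely. We also leave open the efficient construction of the candidate sets in Theorem 3.

## Appendix A. Information-Theoretic Lower Bounds

Throughout this appendix the model is homogeneous. The single-sample distributions satisfy
$$\mathrm{KL}(\mathbb P_G\,\|\,\mathbb P_{G'})\le2\theta|G\triangle G'|. \tag{8}$$
In the Gaussian case, as in [1, Appendix A], the symmetrized divergence is
$$\tfrac12\operatorname{Tr}\big(\mathbf J^{-1}(\mathbf J-\mathbf J')\mathbf J'^{-1}(\mathbf J-\mathbf J')\big)\le4\theta^2|G\triangle G'|,$$
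and $\theta<1/2$. In the Ising case it is $\theta\sum_{\{i,j\}\in G\triangle G'}\pm(\mathbb E_G-\mathbb E_{G'})x_ix_j$, and each summand is at most two.

*Proof of Proposition 2.* Put $\alpha=\delta/9$ and draw $h$ uniformly from $F$, independently of $Y$. Let $L(G)$ be the likelihood of the samples, and define
$$\ell(g)=\log\frac{L(G_h)}{L(G_g)},\qquad V=\{g\in F:G_g=G_h\},\qquad R=\frac1{|V|}\sum_{g\in F}e^{-\ell(g)}.$$
If $\pi$ is the posterior distribution of the graph, then $\pi(G_h)=1/R$. Moreover,
$$\mathbb P\big[\widehat G=G_h,\ \pi(G_h)\le\alpha\big]=\mathbb E\big[\pi(\widehat G)\mathbf 1_{\{\pi(\widehat G)\le\alpha\}}\big]\le\alpha.$$
It thus suffices to show that $\mathbb P[R<1/\alpha]\le8\alpha$.

Let $g$ be any random member of $F$ that is independent of the samples given $(Y,h)$. The negative part of $\ell(g)$ is at most $e^{-\ell(g)}$, whose mean is one. By (8) and Markov's inequality,
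$$\mathbb P[\ell(g)>u]\le\frac{2\theta n\,\mathbb E|G_h\triangle G_g|+1}{u},\qquad u>0. \tag{9}$$

*Case 1: $|V|\le1/\alpha$.* Put $u_0=(8\theta np\varepsilon+1)/\alpha$, and let $q_0$ be the fraction of $g\in F$ with $\ell(g)\le u_0$. Applying (9) to an independent uniform $g$ gives $\mathbb E(1-q_0)\le\alpha$. Hence $\mathbb P[q_0<1/2]\le2\alpha$. When $q_0\ge1/2$ and $|V|\le1/\alpha$,
$$R\ge\tfrac12\alpha|F|e^{-u_0}\ge1/\alpha.$$
The last step holds for large $C_\delta$, since (3) gives $\log|F|\ge C_\delta np\varepsilon$ and $np\varepsilon\ge1$.

*Case 2: $|V|>1/\alpha$.* Put $v=\lceil2b\log(1/\alpha)/(\eta\varepsilon)\rceil$. Since $\varepsilon\le d$, we have $v\varepsilon\le C_\alpha$. Form as many disjoint groups $W_1,\dots,W_t$ of $v$ tiles as possible, so that $t\ge c_\alpha p\varepsilon-1$. Define
$$V_j=\{g\in F:\ G_g\text{ and }G_h\text{ agree outside }W_j\}\supseteq V.$$
Given $(Y,h)$, draw $g_j$ uniformly from $V_j$, independently of the samples. We bound three events.

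(a) Since $|V_j|\ge|V|$, we have $\mathbb P[g_j=h,\ |V|>1/\alpha]\le\alpha$.

(b) The set $V_j$ is determined by $h$ and the points outside the cores of $W_j$. The pair $(h,g_j)$ is therefore independent of the points inside these $v$ cores. If $g_j\ne h$, their distance is at least $\varepsilon$. By Lemma 1,
$$\mathbb P[g_j\ne h,\ g_j\in V]\le\Big(1-\frac{\eta\varepsilon}{2b}\Big)^v\le\alpha.$$

(c) Given $Y$, agreement outside $W_j$ is an equivalence relation on $F$. Resampling a uniform element within its class keeps it uniform. Thus $g_j$, like $h$, is uniform on $F$ and independent of $Y$. The set $G_h\triangle G_{g_j}$ lies in $W_j$, which has area $k^2v$. Comparing both graphs inside $W_j$ with that of one fixed rule of $F$, we obtain
$$\mathbb E|G_h\triangle G_{g_j}|\le2\cdot\eta k^2v\cdot4\varepsilon\le C'_\alpha.$$
By (9), $\mathbb P[\ell(g_j)>u]\le\alpha$ for $u=C''_\alpha n$.

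Let $q_j$ be the fraction of $g\in V_j$ with $g\notin V$ and $\ell(g)\le u$. By (a)–(c),
$$\mathbb E\big[(1-q_j)\mathbf 1_{\{|V|>1/\alpha\}}\big]\le3\alpha.$$
Markov's inequality now gives
$$\mathbb P\Big[|V|>1/\alpha,\ \sum_jq_j<t/2\Big]\le6\alpha.$$
The sets $V_j\setminus V$ are disjoint, because the $W_j$ are disjoint. When $\sum_jq_j\ge t/2$, it follows that
$$R\ge e^{-u}\sum_jq_j\frac{|V_j|}{|V|}\ge\tfrac12te^{-u}\ge1/\alpha.$$
The last step uses $p\varepsilon\ge e^{C_\delta n}$ with $C_\delta$ large. The two cases together give $\mathbb P[R<1/\alpha]\le8\alpha$. ∎

*Proof of Proposition 3.* Put $X=|G_h\triangle G_g|$. Letting $u\to\infty$ in Lemma 1 gives $\mathbb P[X\ge1]\ge2a$ for a constant $a>0$. Since $\mathbb EX\le4$, we have $\mathbb P[1\le X\le4/a]\ge a$. For any two distributions, the two errors of a test sum to at least $\frac12e^{-\mathrm{KL}}$ [21, Chapter 2]. Applying this given $Y$ and using (8) shows that the errors at $h$ and $g$ sum to at least $\frac a2e^{-8\theta n/a}$. ∎

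## Appendix B. Random Geometric Sets

*Proof of Proposition 1.* The covariance $\boldsymbol\Theta=(\mathbf I+\theta\mathbf E)^{-1}$ has spectrum in $[2/3,2]$, as do its principal submatrices. On the compact set of $2\times2$ covariances with such spectrum, the Hellinger distance is continuous and separates points. So there is $\delta>0$, independent of $p$ and the graph, with the following property. Under stationarity, two pairs whose lengths differ by at most $\delta$ have off-diagonal covariances differing by at most $\theta/(2d)$.

Fix an integer $m>4d/\theta$. For each positive multiple $r'$ of $\delta/2$ up to $\beta+\delta$, consider two discs of radius $\delta/8$ with centers at distance $r'$. The square contains order $p$ disjoint copies of this figure. With probability tending to one, for every such $r'$ some copy has at least $m$ points in each disc. For a Poisson process of intensity $\eta/2$, this follows from independence. That process can be coupled to be a subset of our $p$ points with probability tending to one. Assume that this event occurs.

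Suppose that a vertex $i$ has a neighbor. Conditioning on all variables except these two gives $\Theta_{ii}\ge1/(1-\theta^2)$. The identity $(\mathbf J\boldsymbol\Theta)_{ii}=1$ then yields
$$\theta\sum_{j\in N_G(i)}\Theta_{ij}=1-\Theta_{ii}\le-\theta^2.$$
Some edge, of length $r\le\beta$, therefore has covariance at most $-\theta/d$.

Choose $r'$ within $\delta/2$ of $r$, and take sets $A,A'$ of $m$ points from the two corresponding discs. All distances between $A$ and $A'$ are within $\delta$ of $r$. Hence
$$\mathbf 1_A^\top\boldsymbol\Theta\mathbf 1_{A'}\le-\frac{m^2\theta}{2d}<-2m,$$
which contradicts $\|\boldsymbol\Theta\|\le2$. ∎

## Appendix C. Gaussian and Ising Model Selection

*Proof of Lemma 2.* Let $I$ be the set of vertices whose neighborhoods in $G$ and $G'$ differ. Each vertex meets at most $2d$ edges of $G\triangle G'$, so $|I|\ge|G\triangle G'|/d$.

For $i\in I$, write $N=N_G(i)$, $N'=N_{G'}(i)$, $U=N\cup N'$ and $B_i=U\cup\{i\}$. Define
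$$\Delta_i=\Phi_i(N')-\Phi_i(N)+\lambda(|N'|-|N|),\qquad Z_i=(\lambda/2-\Delta_i)_+.$$
The variable $Z_i$ depends only on the samples on $B_i$. We show below that, for a constant $\kappa>0$ and $n\ge8d$,
$$\mathbb E\big[e^{\kappa nZ_i}\,\big|\,\text{samples outside }B_i\big]\le C. \tag{10}$$

To see that this suffices, note that each $B_i$ meets at most $4d^2$ others. Color $I$ with $\chi=4d^2+1$ colors so that blocks of one color are disjoint. Successive conditioning in (10) gives $\mathbb E\exp(\kappa n\sum_{i\in I'}Z_i)\le C^{|I'|}$ for each color class $I'$. By Hölder's inequality,
$$\mathbb E\exp\Big(\frac{\kappa n}\chi\sum_{i\in I}Z_i\Big)\le C^{|I|/\chi}.$$
If $\Psi(G')\le\Psi(G)$, then $\sum_IZ_i\ge\lambda|I|/2$. This has probability at most $(Ce^{-\kappa\lambda n/2})^{|I|/\chi}$, which gives the bound for $n\ge n_0$.

*Gaussian case.* Rescaling the variables does not change $\Delta_i$, so assume that $\mathbf J$ has unit diagonal. Let $X_l\in\mathbb R^n$ be the column of observations at vertex $l$. Then
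$$X_i=-\sum_{l\in N}J_{il}X_l+w,$$
where $w$ is standard normal and independent of all other columns. Put
$$a=\Phi_i(N')-\Phi_i(U)\ge0,\qquad o=\Phi_i(N)-\Phi_i(U)\ge0,$$
so that $\Delta_i=a-o+\lambda(|N'|-|N|)$.

If $U=N$, then $o=0$. Otherwise, given the other columns, $e^{-o}$ has the beta distribution with parameters $A=(n-|U|)/2\ge3n/8$ and $(|U|-|N|)/2\le d$. Negative moments increase with the second parameter, so
$$\mathbb E\big[e^{no/4}\,\big|\,(X_l)_{l\ne i}\big]\le\prod_{l=0}^{d-1}\frac{A+l}{A-n/4+l}\le3^d. \tag{11}$$
If $N\subset N'$, then $\Delta_i\ge\lambda-o$, and (10) follows.

Otherwise choose $j\in N\setminus N'$ and condition on all columns except $X_i$ and $X_j$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the columns in $U\setminus\{j\}$. Its rank is at least $3n/4$. Let $\zeta$ be the coordinate of $w$ along $\Pi X_j$, which is standard normal. Since $\Pi X_i=-J_{ij}\Pi X_j+\Pi w$ and $N'\subseteq U\setminus\{j\}$,
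$$e^a\ge1+\frac{(\zeta-J_{ij}\|\Pi X_j\|)^2}{\|w\|^2}.$$
The conditional covariance of $X_j$ is $(1-J_{ij}^2)^{-1}\mathbf I$. Whatever its mean, $\|\Pi X_j\|^2$ stochastically dominates a central chi-square variable with $\operatorname{rank}\Pi$ degrees of freedom. So, outside an event $\mathcal B$ of conditional probability at most $Ce^{-cn}$,
$$\|\Pi X_j\|^2\ge n/4,\qquad|\zeta|\le\theta\sqrt n/4,\qquad\|w\|^2\le2n.$$
These inequalities give $a\ge\log(1+\theta^2/32)\ge\theta^2/64$.

Take $\lambda=\theta^2/(128d)$. Then $\Delta_i\ge\lambda-o$ outside $\mathcal B$, and $\Delta_i\ge-d\lambda-o$ always. Hence $Z_i\le o+2d\lambda\mathbf 1_{\mathcal B}$. The Cauchy–Schwarz inequality and (11) give (10) for small $\kappa$.

*Ising case.* Condition on the samples outside $B_i$. The $n$ configurations on $B_i$ remain independent. Each has all point probabilities at least $c$, and in each the law of $x_i$ given $\mathbf x_U$ is the true Ising conditional law. Their average distribution $\nu$ has both properties. Thus
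$$H_\nu(x_i\mid\mathbf x_{N'})-H_\nu(x_i\mid\mathbf x_N)=I_\nu(x_i;\mathbf x_U\mid\mathbf x_{N'}).$$
This is zero if $N\subset N'$. If instead $j\in N\setminus N'$, flipping $x_j$ changes the conditional probability of $x_i=1$ by at least a constant. Pinsker's inequality then bounds the mutual information below by a constant $c_1>0$.

Take $\lambda=c_1/(2d)$. In both cases, $\Delta_i$ computed under $\nu$ is at least $\lambda$. By Hoeffding's inequality and the uniform continuity of entropy, $\Delta_i\ge\lambda/2$ except with conditional probability $Ce^{-cn}$. Since $Z_i$ is bounded, (10) follows for small $\kappa$.

*Homogeneous Gaussian model.* Put $\mathbf J_t=(1-t)\mathbf J+t\mathbf J'$ and $\psi(t)=-\frac12\log\det\mathbf J_t$. Since $\mathbf J_t^{-1}\succeq\frac23\mathbf I$,
$$\psi''(t)=\tfrac12\operatorname{Tr}\big[(\mathbf J_t^{-1}(\mathbf J'-\mathbf J))^2\big]\ge\tfrac49\theta^2|G\triangle G'|.$$
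Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P[L(G')\ge L(G)]\le\exp\Big(n\Big[\psi(\tfrac12)-\tfrac{\psi(0)+\psi(1)}2\Big]\Big)\le e^{-n\theta^2|G\triangle G'|/18}.\qquad∎$$

## Appendix D. Semialgebraic Sets

Besides cylindrical decomposition and basic dimension theory, we use the following facts [22, Chapters 2 and 9].

- A closed semialgebraic set has a finite smooth semialgebraic stratification satisfying Whitney's condition (a). That is, if points of one stratum converge to $z$ and their tangent spaces converge, the limit contains the tangent space at $z$ of the stratum through $z$.
- The critical values of a smooth semialgebraic map into $\mathbb R^m$ form a semialgebraic set of dimension less than $m$.
- A closed semialgebraic set of codimension at least two does not disconnect an open ball.

We also use Wongkew's bound [23]: inside a fixed ball, the $\delta$-neighborhood of the zero set of a nonzero polynomial has volume $O(\delta)$.

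**Lemma 4.** *Let $T$ and $A\subseteq T\times B$ be semialgebraic, and let $A_t\subseteq B$ be the fibers of $A$. There is a finite partition of $T$ such that, for every $t$ and all $u$ in the same part,*
$$\operatorname{vol}(A_t\triangle A_u)\le C_t\|t-u\|.$$

*Proof.* We use induction on $m=\dim T$, the case $m=0$ being trivial. Each cell of a cylindrical decomposition maps homeomorphically onto an open set by a coordinate projection, and this projection is 1-Lipschitz. So we may assume that $T$ is open in $\mathbb R^m$.

Let $Z$ be the boundary of $A$ in $\mathbb R^{m+N}$. It has dimension less than $m+N$. Stratify $Z$ as above, and let $\Sigma$ be the closure of the set of critical values of the projections of the strata to $\mathbb R^m$. Then $\dim\Sigma<m$, so induction handles $T\cap\Sigma$. Fix $t\in T\setminus\Sigma$ and a closed ball $O\subset T\setminus\Sigma$ about $t$.

There is a constant $L>0$ such that, at every point of $Z$ over $O$, each unit vector $v\in\mathbb R^m$ lifts to a tangent vector $(v,w)$ of the stratum with $\|w\|\le L$. Otherwise, take points of one stratum at which the required bound diverges. By compactness, we may assume that the points and their tangent spaces converge. By condition (a), the limiting space projects onto $\mathbb R^m$. All nearby subspaces then admit uniformly bounded lifts, a contradiction.

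We claim that for $u\in O$ and $x\in Z_u$,
$$\operatorname{dist}(x,Z_t)\le2L\|u-t\|. \tag{12}$$
Let $u(\sigma)$ traverse the segment from $u$ to $t$ at unit speed, and put $\phi(\sigma)=\operatorname{dist}(x,Z_{u(\sigma)})$. This function is lower semicontinuous and $\phi(0)=0$. So there is a largest $\sigma$ with $\phi(\sigma)\le2L\sigma$. Suppose that it is not the endpoint, and take a point of $Z_{u(\sigma)}$ nearest to $x$. The projection is a submersion on its stratum, so the segment lifts locally to a smooth curve through this point with initial fiber speed at most $L$. The inequality then persists slightly beyond $\sigma$. This contradiction proves (12).

If $u\in O$ and $x\in A_t\triangle A_u$, the segment $[t,u]\times\{x\}$ meets $Z$. By (12), $x$ is within $2L\|t-u\|$ of $Z_t$. Since $t$ is a regular value on each stratum, $\dim Z_t<N$, so $Z_t$ lies in the zero set of a nonzero polynomial. Wongkew's bound gives the result for $u\in O$. For $u\notin O$ it follows from $\operatorname{vol}B<\infty$. ∎

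*Proof of Lemma 3.* Replace each set by the interior of its closure, which changes it by a null set, and set aside the empty set. We assign to each $S$ a polynomial $P_S$ vanishing on $\partial S$. We then show that $S\mapsto P_S$ is bi-Lipschitz on each of countably many classes.

Let $\mathcal P_q$ be the space of polynomials of degree at most $q$, with the monomials as an orthonormal basis. Choose $q$ so that
$$W_S=\{Q\in\mathcal P_q:Q=0\text{ on }\partial S\}\ne\{0\}.$$
Let $\Pi_S$ be the orthogonal projection onto $W_S$, and choose a monomial $e$ with $P_S:=\Pi_Se\ne0$. Divide the sets into countably many classes according to $q$, $\dim W_S$ and $e$, and fix one class.

*The volume controls the polynomial.* Every open ball about a point of $\partial S$ meets both $S$ and the complement of $\overline S$. So $\partial S$ disconnects the ball and has dimension $N-1$ there. Hence the points near which $\partial S$ is a smooth hypersurface are dense in $\partial S$, and near such a point $S$ is exactly one side of the hypersurface. In suitable orthonormal coordinates we obtain a *patch* $a(\xi)=(\xi,f(\xi))$, with $\xi$ in a bounded open set $\Omega$, and a number $\delta>0$ such that for $|\sigma|<\delta$,
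$$(\xi,f(\xi)+\sigma)\in S\iff\sigma<0.$$

Let $S'$ belong to the class, and put $r(\xi)=\min\{\delta,\operatorname{dist}(a(\xi),\partial S')\}$. The segment $|\sigma|<r(\xi)$ lies entirely inside or entirely outside $S'$, while half of it lies in $S$. By Fubini's theorem,
$$\int_\Omega r(\xi)\,d\xi\le\operatorname{vol}(S\triangle S').$$
Polynomials of unit norm are uniformly bounded and uniformly Lipschitz on $B$. So every $Q\in W_{S'}$ of unit norm satisfies $|Q(a(\xi))|\le C_Sr(\xi)$.

A polynomial that vanishes on all patches belongs to $W_S$. Since $\mathcal P_q$ has finite dimension, finitely many patches already have this property. Summing $\int_\Omega|Q(a(\xi))|\,d\xi$ over them defines a seminorm with kernel $W_S$. This seminorm is therefore at least $c_S\operatorname{dist}(Q,W_S)$. Using $\dim W_S=\dim W_{S'}$, we conclude that
$$\|P_S-P_{S'}\|\le\|\Pi_S-\Pi_{S'}\|=\max_{Q\in W_{S'},\,\|Q\|=1}\operatorname{dist}(Q,W_S)\le C'_S\operatorname{vol}(S\triangle S'). \tag{13}$$

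*The polynomial controls the volume.* Take a cylindrical decomposition of $\mathcal P_q\times\mathbb R^N$ adapted to $\mathcal P_q\times B$ and to $\{(P,x):P(x)=0\}$. Every nonempty fiber of a cell over $P_S$ is connected. If $P_S$ does not vanish on that fiber, the fiber misses $\partial S$, so it is contained in $S$ or disjoint from it. Up to a null set, $S$ is thus the fiber $A_{P_S}$ of a union of cells $A\subseteq\mathcal P_q\times B$.

There are finitely many such unions. Subdivide the class according to $A$, and then according to the part containing $P_S$ in the partition of Lemma 4. Within each new class,
$$\operatorname{vol}(S\triangle S')\le C''_S\|P_S-P_{S'}\|. \tag{14}$$
Finally, subdivide according to an integer upper bound for $C'_S$ and $C''_S$. On each of the resulting countably many classes, (13) and (14) make $S\mapsto P_S$ bi-Lipschitz. ∎
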